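# OPTIMAL LOCAL EIGENVALUE BOUNDS AND A RELATED MODIFIED INCOMPLETE FACTORIZATION STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Stieltjes matrix $A$ and an incomplete factorization $B$ with a regular M-matrix factor, we bound $\nu_{\max}(B^{-1}A)$ by a test on a positive vector. The bound requires no diagonal dominance and never exceeds any of the three bounds in Notay's 1992 paper. When the factors keep the offdiagonal entries of $A$, it equals the supremum of $\nu_{\max}$ over all coverings of the matrix graph, and is in this sense the best local bound. Under Notay's model problem conditions, his estimate $(k+\ell+2)/2$ is replaced by the exact worst case, which is at most $(k+\ell+3)^2/(4(k+\ell+2))$. We also derive a factorization strategy that enforces a prescribed upper bound, and compare its smallest eigenvalue with those of the earlier strategies.

**Key words.** Preconditioning, modified incomplete factorizations, Stieltjes matrices, eigenvalue bounds

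## 1. Introduction

Let a sparse symmetric nonnegative definite system $Au=b$ be solved by conjugate gradients with a positive definite preconditioner $B$. The standard estimate of the number of iterations is proportional to $\sqrt\kappa$, where $\kappa=\nu_{\max}/\nu_{\min}$ is the ratio of the extreme positive eigenvalues of $B^{-1}A$.

An incomplete factorization has the form $B=U^tP^{-1}U$ with $U=P-F$, where $P$ is diagonal and $F$ is strictly upper triangular. In the modified methods, $P$ is fixed by $Bx=(A+\Delta)x$, where $x>0$, $Ax\ge0$, and $\Delta\ge0$ is a diagonal perturbation. The choice $\Delta=0$ gives $\nu_{\min}=1$ when $B$ is regular, but it leaves $\nu_{\max}$ uncontrolled.

Put $E=F^t$ and $G=A+E+F$. For irreducible Stieltjes matrices, Notay [12] bases his Strategies no 2, 3 and 4 on the following three results, respectively. (The graph notation is recalled in Section 3.)

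- **(I)** If $(Fx)_i\le\tau(Px)_i$ on $Pc(U)\neq\emptyset$, with $0<\tau<1$, then $\nu_{\max}\le1/(1-\tau)$.
- **(II)** If $(2-1/\lambda)Px\ge Gx$, with $\lambda>\frac12$, then $\nu_{\max}\le\lambda$.
- **(III)** If $2Px\ge Gx$, then $\nu_{\max}\le\rho(M)$, where $M=W+W^t$ and $W=(I-P^{-1/2}FP^{-1/2})^{-1}$.

Each strategy increases the pivots just enough to meet the corresponding hypothesis. Results (II) and (III) extend work of Axelsson and Eijkhout [1] and of Magolu and Notay [11]. The conclusion of [12] is that (II) gives the best model problem bound but the least robust strategy.

Other analyses use S/P consistent orderings [4, 13], block structure [2] or graph embeddings [5]; see also [10]. The recent localized estimator of [9] is of type (I). All of these give sufficient conditions.

Our purpose is to find the best bound that local information can yield. The results are as follows.

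1. Theorem 1 characterizes a bound $\nu^*$ which needs none of the hypotheses of (I)–(III) and is at least as good as each of them. If $G$ is diagonal, no bound that is unchanged on passing to a covering of the graph can be smaller than $\nu^*$, for any matrix.
2. Property 1 gives the exact worst case under the model problem conditions of [12], about half of the best bound found there or less. It also gives sharp bounds under weaker conditions.
3. A fifth strategy enforces $\nu_{\max}\le\lambda$ and perturbs nothing whenever Strategy no 2 or no 3 perturbs nothing. For $A$ positive definite, $G$ diagonal and suitable parameters, its smallest eigenvalue is at least $1/16$ of that of each earlier perturbed strategy (Theorem 3).

Section 7 contains a five-point example where the new bound is $2h^{-1}-3$, while (II) and (III) do not apply and (I) gives a bound exponential in $h^{-1}$.

Several tools are borrowed. Identity (4.3) comes from the proof of (II) in [12]. The use of closed polygons to handle complex phases follows Camion and Hoffman [7], and (4.4) is Aczél's inequality. Splitting the spectrum of a covering is standard; see [6] for two sheets. Estimate (5.7) is due to Beauwens [3]. We make no term by term comparison with the S/P bounds of [4, 13], which also dispense with strict dominance and may overlap with case (b) of Property 1.

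**General terminology and notation.** Inequalities $\le$ between vectors or matrices are componentwise, while $X\preceq Y$ means that $Y-X$ is nonnegative definite. We write $e=(1,\dots,1)^t$ and $a_+=\max(a,0)$. The symbols $\sigma$, $\rho$ and $P^+$ denote the spectrum, the spectral radius and the pseudoinverse of $P$. If $C$ is real symmetric with nonpositive offdiagonal entries and $y>0$, then

$$z^*Cz\ \ge\ \sum_j (Cy)_j\,|z_j|^2/y_j\qquad(z\in\mathbb C^n).\tag{1.1}$$

This follows from $2|z_iz_j|\le|z_i|^2y_j/y_i+|z_j|^2y_i/y_j$.

## 2. Modified incomplete factorizations of a Stieltjes matrix

A Stieltjes matrix is here a symmetric nonnegative definite matrix with nonpositive offdiagonal entries. Let $A$ be one, and let $x>0$ satisfy $Ax\ge0$. Multiplying all matrices on both sides by $\operatorname{diag}(x)$ does not change $\sigma(B^{-1}A)$, so we take $x=e$. We write $p_i$ and $\delta_i$ for the diagonal entries of $P$ and $\Delta$, and set

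$$\alpha=Ae,\qquad\varphi=Fe,\qquad\psi=Ee,\qquad\tau_i=\varphi_i/p_i\quad(\text{when }\varphi_i>0).$$

Given $\beta_{ij}\in\{0,1\}$ and $\delta_j\ge0$, the factorization [8, 12] is computed for $j=1,\dots,n$ by

$$f_{jl}=-a_{jl}+\beta_{jl}\sum_{i<j}\frac{f_{ij}f_{il}}{p_i}\qquad(l>j),\tag{2.1}$$

$$p_j=\varphi_j+\alpha_j+\delta_j+\sum_{i<j}f_{ij}(1-\tau_i).\tag{2.2}$$

Terms with $f_{ij}=0$ are omitted, here and below. We put $B=U^tP^+U$, so that (2.2) expresses $Be=(A+\Delta)e$. By induction, $F\ge0$ and $p_j\ge\varphi_j$, whence $0<\tau_j\le1$ when $\varphi_j>0$.

The matrix $A+\Delta-B$ has zero row sums, and its entry $(j,l)$, $j<l$, is $-(1-\beta_{jl})\sum_{i<j}f_{ij}f_{il}/p_i$. Hence

$$B\preceq A+\Delta.\tag{2.3}$$

If $\beta=0$, then $G$ is diagonal. In that case, with $L(z)=\sum_{i,j}f_{ij}(z_i-z_j)^2$ and $z$ real,

$$z^tAz=\sum_j\alpha_jz_j^2+L(z),\qquad z^t(A+\Delta-B)z=\sum_i\tau_i\min_\xi\sum_jf_{ij}(z_j-\xi)^2.\tag{2.4}$$

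Taking $\xi=z_i$ shows that the last expression is at most $L(z)$. Thus

$$\Delta\preceq B\qquad\text{if }\beta=0.\tag{2.5}$$

## 3. Graph notation

All graph notions refer to $U$. If $f_{ij}>0$, then $i$ is a *precursor* of $j$ and $j$ is a *successor* of $i$. A node without successors is *terminal*. The set $Pc(U)$ consists of the nodes with at least two successors.

An *increasing path* goes from each of its nodes to a successor, and may have length zero. We let $\ell_i$ and $d_i$ be the maximal lengths of the increasing paths that end and start at $i$, respectively, and put $\ell=\max_i\ell_i$. Then

$$\ell_i+d_i\le\ell,\qquad\text{and}\qquad f_{ij}>0\ \Rightarrow\ \ell_j\ge\ell_i+1,\ \ d_i\ge d_j+1.$$

No cancellation occurs in (2.1), so these numbers are known before the pivots are computed.

Suppose that $G$ is diagonal. A *$q$-fold covering* of the pair $(A,U)$ is a pair

$$\tilde A=G\otimes I_q-\tilde F-\tilde F^t,\qquad\tilde U=P\otimes I_q-\tilde F,$$

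where $\tilde F$ has blocks $f_{ij}\Pi_{ij}$ and the $\Pi_{ij}$ are permutation matrices of order $q$. Every copy of a node has the same stencil, the same pivot and the same $\ell_i$ and $d_i$ as the original. If $U$ is a modified factor of $A$ with $\beta=0$, then (2.2) shows that $\tilde U$ is the modified factor of $\tilde A$ with the same perturbations.

We call an upper bound *local* if, whenever it applies to a pair, it applies with the same value to the coverings of that pair.

## 4. Upper eigenvalue bounds

This section uses only the following general assumptions. They hold for the factorizations of Section 2, and they involve no row sum condition.

**(GA)** *$A$ is symmetric nonnegative definite, $P\ge0$ is diagonal, and $F\ge0$ is strictly upper triangular. Moreover, $p_i>0$ at nonterminal nodes, $G=A+E+F$ has nonnegative offdiagonal entries, and $B=(P-E)P^+(P-F)$.*

For a family $\omega=(\omega_{ij})$ of complex numbers of modulus one, let

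$$F_\omega=(\omega_{ij}f_{ij}),\qquad A_\omega=G-F_\omega-F_\omega^*,\qquad B_\omega=(P-F_\omega)^*P^+(P-F_\omega).$$

When $P$ is regular we define

$$\nu^*=\max_\omega\ \nu_{\max}(B_\omega^{-1}A_\omega)\ \ge\ \nu_{\max}(B^{-1}A).$$

For $\lambda>0$ and a real vector $y$, put

$$\theta=1-\frac1\lambda,\qquad H=\frac1\lambda\Big(\big(2-\tfrac1\lambda\big)P-G\Big),\qquad V=(v_{ij})=|\theta|P+F,$$

$$\eta_{ij}(y)=\big(2v_{ij}y_j-(Vy)_i\big)_+,\qquad\eta_i(y)=\sum_j\eta_{ij}(y).\tag{4.1}$$

If $y\ge0$, at most one $\eta_{ij}$ is nonzero in each row. It is the amount by which the largest term of $(Vy)_i$ exceeds the sum of the others.

**THEOREM 1.** *Assume (GA) with $P$ regular.*

*(a) If $\lambda>0$ and some $y>0$ satisfies*

$$(Hy)_j+\sum_i\frac{v_{ij}}{p_i}\big(2\eta_{ij}(y)-\eta_i(y)\big)\ \ge\ 0\qquad\text{for all }j,\tag{4.2}$$

*then $\nu_{\max}(B^{-1}A)\le\nu^*\le\lambda$.*

*(b) Conversely, such a vector $y$ exists for every $\lambda>\nu^*$.*

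*(c) If $G$ is diagonal, then $\nu^*$ is the supremum of $\nu_{\max}(\tilde B^{-1}\tilde A)$ over all coverings of $(A,U)$. Hence $\nu^*$ is the smallest local bound. If in addition the graph is a forest, then $\nu^*=\nu_{\max}(B^{-1}A)$.*

*Proof.* Expanding both sides gives

$$B_\omega-\lambda^{-1}A_\omega=(\theta P-F_\omega)^*P^{-1}(\theta P-F_\omega)+H.\tag{4.3}$$

(a) Let $z\in\mathbb C^n$ and $w_j=|z_j|/y_j$. Fix $i$, and put $a_j=v_{ij}y_j$ and $s=|((\theta P-F_\omega)z)_i|$. We claim that

$$s^2\ \ge\ \sum_j(2\eta_{ij}-\eta_i)\,a_jw_j^2.\tag{4.4}$$

This is trivial if $\eta_i=0$. Otherwise $\eta_i=\eta_{ir}=a_r-\sum_{j\ne r}a_j>0$ for one index $r$. The triangle inequality gives $a_rw_r\le s+\sum_{j\ne r}a_jw_j$. By the Cauchy–Schwarz inequality,

$$a_r^2w_r^2\le\Big(\eta_i+\sum_{j\ne r}a_j\Big)\Big(\frac{s^2}{\eta_i}+\sum_{j\ne r}a_jw_j^2\Big).$$

The first factor equals $a_r$, and (4.4) follows.

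Divide (4.4) by $p_i$, sum over $i$, and add (1.1) for $C=H$. By (4.3), the form $z^*(B_\omega-\lambda^{-1}A_\omega)z$ is then at least the sum over $j$ of $y_jw_j^2$ times the left side of (4.2). It is therefore nonnegative for every $\omega$.

(b) Consider the continuously differentiable function

$$\Phi(z)=z^tHz+\sum_{i,j}\eta_{ij}(z)^2/p_i.$$

The left side of (4.2) equals $\frac12\partial_j\Phi(y)$.

The least modulus of a sum of complex numbers with prescribed moduli $a_j$ is $(2\max_ja_j-\sum_ja_j)_+$, because the segments close up into a polygon unless one is longer than all the others together. A common rotation lets us prescribe the argument of one term. Moreover, each $\omega_{ij}$ occurs in only one row of $\theta P-F_\omega$. Hence, for each $z\ge0$, there is an $\omega$ with

$$|((\theta P-F_\omega)z)_i|=\eta_i(z)\qquad\text{for all }i.$$

For this $\omega$, (4.3) gives $\Phi(z)=z^t(B_\omega-\lambda^{-1}A_\omega)z$. Since $\lambda>\nu^*$, we obtain $\Phi(z)>0$ for all $z\ge0$, $z\neq0$.

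As $\Phi$ is homogeneous of degree two, the function $\Phi(z)-2e^tz$ attains its minimum over $z\ge0$ at some $y$. At that point $\frac12\partial_j\Phi(y)\ge1$ for all $j$, so (4.2) holds. If some $y_j$ were zero, we would have $(Hy)_j\le0$ and $\eta_{ij}(y)=0$ for all $i$, whence $\partial_j\Phi(y)\le0$. This is impossible, so $y>0$.

(c) Let $\lambda>\nu^*$ and take $y$ from (b). In any covering, the vector with value $y_j$ at all copies of $j$ satisfies (4.2). The proof of (a), which does not use the definiteness of $A$, gives $\nu_{\max}(\tilde B^{-1}\tilde A)\le\lambda$.

For the reverse inequality, let $\zeta$ be a primitive $q$-th root of unity and let $\omega_{ij}=\zeta^{n_{ij}}$. Take $\Pi_{ij}=S^{n_{ij}}$, where $S$ is the cyclic shift of order $q$. Choose $\chi\ne0$ with $S\chi=\zeta\chi$, so that $S^t\chi=\bar\zeta\chi$. Then

$$\tilde A(z\otimes\chi)=(A_\omega z)\otimes\chi,\qquad\tilde B(z\otimes\chi)=(B_\omega z)\otimes\chi.$$

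Hence $\sigma(B_\omega^{-1}A_\omega)\subset\sigma(\tilde B^{-1}\tilde A)$. These families $\omega$ are dense as $q$ varies, so the supremum is $\nu^*$. Finally, a covering of a forest consists of disjoint copies of it. □

For the design of a strategy we need a sufficient condition that can be checked row by row during the factorization.

**THEOREM 2.** *Assume (GA), and let $\lambda>1$ and $\theta=1-1/\lambda$. Suppose that $y>0$ and $T=\operatorname{diag}(t_i)$, with all $t_i>0$, satisfy*

$$(Fy)_i\le\theta\,t_i\,(Py)_i\qquad\text{for all }i\in Pc(U),\tag{4.5}$$

$$\theta\big((T^{-1}-I)F+E(T-I)\big)y\ \le\ (B-\lambda^{-1}A)y.\tag{4.6}$$

*Then $A\preceq\lambda B$. If $P$ is regular, then also $\nu^*\le\lambda$.*

*Proof.* After a diagonal scaling we may take $y=e$. Put $c=(B-\lambda^{-1}A)e$. We have

$$B_\omega-\lambda^{-1}A_\omega=(P-\lambda^{-1}G)-\theta(F_\omega+F_\omega^*)+F_\omega^*P^+F_\omega.$$

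Apply (1.1) to $P-\lambda^{-1}G$, whose $j$-th row sum is $c_j+\theta(\varphi_j+\psi_j)-\sum_if_{ij}\tau_i$. With $\zeta_{ij}=\omega_{ij}z_j$, this gives

$$z^*(B_\omega-\lambda^{-1}A_\omega)z\ \ge\ \sum_jc_j|z_j|^2+\theta\sum_{i,j}f_{ij}|z_i-\zeta_{ij}|^2-\sum_i\tau_iS_i,\tag{4.7}$$

where, for nonterminal $i$,

$$S_i=\sum_jf_{ij}|\zeta_{ij}|^2-\frac1{\varphi_i}\Big|\sum_jf_{ij}\zeta_{ij}\Big|^2=\min_\xi\sum_jf_{ij}|\zeta_{ij}-\xi|^2.$$

Outside $Pc(U)$ we have $S_i=0$. By (4.5), therefore, $\tau_iS_i\le\theta t_i\sum_jf_{ij}|\zeta_{ij}-z_i/t_i|^2$ for every nonterminal $i$. Now use the identity

$$|a-b|^2-t\,|b-a/t|^2=(1-1/t)|a|^2+(1-t)|b|^2.\tag{4.8}$$

It shows that the right side of (4.7) is at least

$$\sum_j\Big(c_j+\theta(1-1/t_j)\varphi_j+\theta\sum_if_{ij}(1-t_i)\Big)|z_j|^2,$$

which is nonnegative by (4.6). □

**COROLLARY 1.** *Assume (GA), $P$ regular, $x>0$ and $Bx\ge Ax\ge0$. Under the hypothesis of any one of (I), (II), (III), the number $\nu^*$ does not exceed the corresponding bound.*

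*Proof.* For (I), apply Theorem 2 with $y=x$, $T=I$ and $\theta=\tau$.

For (II), inequality (1.1) gives $H\succeq0$, and we use (4.3).

For (III), inequality (1.1) gives $G\preceq2P$, so that $A_\omega\preceq(P-F_\omega)+(P-F_\omega)^*$. Hence $\nu_{\max}(B_\omega^{-1}A_\omega)\le\rho(W_\omega+W_\omega^*)$, where $W_\omega=(I-P^{-1/2}F_\omega P^{-1/2})^{-1}$. The Neumann series shows that $|W_\omega|\le W$ entrywise, so this spectral radius is at most $\rho(M)$. □

For $\lambda>1$, result (II) is also a case of Theorem 2. Take $y=x=e$ and $t_i=\tau_i/\theta$ at nonterminal nodes. Then (4.6) reduces to $(He)_j\ge0$ at nonterminal nodes, and to the weaker condition $(He)_j+\theta^2p_j\ge0$ at terminal ones. Thus (I) and (II) correspond to two fixed choices of $T$, and we may instead let the factorization choose $T$.

## 5. A perturbed factorization strategy

We return to the setting of Section 2. For $y=e$, conditions (4.5) and (4.6) read

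$$\tau_j\le\theta t_j\qquad(j\in Pc(U)),\tag{5.1}$$

$$\sum_{i<j}f_{ij}(t_i-1)-\alpha_j\ \le\ (1-1/t_j)\varphi_j+\delta_j/\theta\qquad(1\le j\le n).\tag{5.2}$$

The value of $t_j$ at a terminal node is irrelevant, and we set it to 1.

**Strategy no 5.** We keep each $t_j$ as small as possible, and perturb only when it would exceed a ceiling.

**ALGORITHM 1.** *Choose $\lambda>1$ and $m\ge0$, and put $\theta=1-1/\lambda$. Let*

$$\bar t_j=1+\frac1{\min(\lambda-1,\ m+d_j)}$$

*at nonterminal nodes, and $\bar t_j=1$ at terminal nodes. For $j=1,\dots,n$:*

1. *Compute row $j$ of $F$ by (2.1), and put $s_j=\sum_{i<j}f_{ij}(t_i-1)-\alpha_j$.*
2. *Put $\delta_j=\theta\big(s_j-(1-1/\bar t_j)\varphi_j\big)_+$ and compute $p_j$ by (2.2).*
3. *If $j$ is nonterminal, put $t_j=\varphi_j/(\varphi_j-s_j+\delta_j/\theta)$. If $j\in Pc(U)$, replace $t_j$ by $\max(t_j,\tau_j/\theta)$.*

The extra work is proportional to the number of nonzero entries of $U$.

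**COROLLARY 2.** *Algorithm 1 yields $A\preceq\lambda B$. If $A$ is regular, or if $A$ is irreducible and $Pc(U)\ne\emptyset$, then $B$ is regular and $\nu_{\max}(B^{-1}A)\le\lambda$.*

*Moreover, $\Delta=0$ whenever the unperturbed factorization satisfies (5.1) and (5.2) with some numbers $0<t_j'\le\bar t_j$. In particular, $\Delta=0$ whenever Strategy no 2 with $\tau=\theta$, or Strategy no 3 with the same $\lambda$, adds no perturbation.*

*Proof.* The denominator in step 3 is at least $\varphi_j/\bar t_j$, with equality if $\delta_j>0$. Also $\tau_j/\theta\le1/\theta\le\bar t_j$. Thus, at a nonterminal node, $t_j$ is the least positive number satisfying (5.1) and (5.2), and

$$t_j\le\bar t_j,\qquad\text{with equality if }\delta_j>0.\tag{5.3}$$

Theorem 2 gives $A\preceq\lambda B$, so $B$ is regular if $A$ is.

Let $A$ be irreducible and suppose $Bz=0$ with $z\ne0$. Then $z^tAz=0$, so $z$ is constant and $\alpha=0$. Hence $\Delta e=Be=0$, and (2.2) gives $\tau_j=1$ at all nonterminal nodes. Summing (5.2) over $j$ gives $\sum_j\varphi_j(t_j+1/t_j-2)\le0$, so all $t_j=1$. This contradicts (5.1) if $Pc(U)\ne\emptyset$.

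Given the numbers $t'_j$, suppose inductively that $\delta_i=0$ and $t_i\le t_i'$ for $i<j$. Then $s_j\le(1-1/t_j')\varphi_j\le(1-1/\bar t_j)\varphi_j$. Hence $\delta_j=0$, and $t_j\le t_j'$ by minimality. Strategies no 2 and 3 correspond to $t_j'=1$ and $t'_j=\tau_j/\theta$. □

We now give conditions under which no perturbation occurs. For $k,m\ge0$, consider

$$\varphi_j-\psi_j\le(k+\ell_j+1)\,\alpha_j,\tag{5.4}$$

$$\psi_j-\varphi_j\le(m+d_j+1)\,\alpha_j.\tag{5.5}$$

Condition (5.4) is the one used in [3, 12]. Condition (5.5) weakens the requirement $\psi_j-\varphi_j\le\alpha_j$ of [12, Properties 2 and 3] by the factor $m+d_j+1$.

Let $\mathcal I$ be the set of nodes $i$ such that (5.4) holds at all nodes of all increasing paths ending at $i$. Let $\mathcal J$ be the set of nodes $i$ such that (5.5) holds at all nodes of all increasing paths starting at $i$.

**PROPERTY 1.** *Let $A$ be irreducible and $Pc(U)\ne\emptyset$. Suppose that one of the following cases holds, and define $\lambda_0$ accordingly.*

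*(a) $Pc(U)\subset\mathcal I\cap\mathcal J$, and*

$$\lambda_0=\max_{r=0,\dots,\ell-1}\frac{(k+r+2)(m+\ell-r+1)}{k+m+\ell+2}\ \le\ \frac{(k+m+\ell+3)^2}{4(k+m+\ell+2)}.\tag{5.6}$$

*(b) $Pc(U)\subset\mathcal J$, and $\lambda_0=m+\ell+1$.*

*(c) $Pc(U)\subset\mathcal I\cup\mathcal J$, and $\lambda_0=\max(k,m)+\ell+1$.*

*Here $\mathcal I$ and $\mathcal J$ refer to the unperturbed factorization. Then Algorithm 1 with parameters $\lambda\ge\lambda_0$ and $m$ gives*

$$\Delta=0\qquad\text{and}\qquad\sigma(B^{-1}A)\subset[1,\lambda_0].$$

*In each case, for all $k,m\ge0$ and $\ell\ge1$, the value $\lambda_0$ is attained by some matrix satisfying the hypotheses.*

*Proof.* For the unperturbed factorization and nonterminal $j\in\mathcal I$, we have

$$\tau_j\le1-1/X_j,\qquad X_j=k+\ell_j+2.\tag{5.7}$$

Indeed, the precursors of $j$ lie in $\mathcal I$. By induction, (2.2) and (5.4),

$$p_j-\varphi_j\ \ge\ \alpha_j+\frac{\psi_j}{k+\ell_j+1}\ \ge\ \frac{\varphi_j}{k+\ell_j+1}.$$

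Put $Y_j=m+d_j+1$. Take $t_j=Y_j/(Y_j-1)$ at the nonterminal nodes of $\mathcal J$, and $t_j=1$ elsewhere. Then $t_j\le\bar t_j$. If $j\notin\mathcal J$, no precursor of $j$ lies in $\mathcal J$, and (5.2) reads $-\alpha_j\le0$. If $j\in\mathcal J$, every precursor $i$ has $t_i-1\le1/Y_j$, and (5.2) follows from (5.5).

Condition (5.1) asks that $\lambda\ge(1-\tau_j/t_j)^{-1}$ on $Pc(U)$. By (5.7) and $\tau_j\le1$, this quantity is at most

- $X_j\le k+\ell+1$, if $j\in\mathcal I$;
- $Y_j\le m+\ell+1$, if $j\in\mathcal J$;
- $X_jY_j/(X_j+Y_j-1)$, if $j\in\mathcal I\cap\mathcal J$.

The last expression increases with $Y_j$, and $d_j\le\ell-\ell_j$, so it is at most the maximum in (5.6). Corollary 2 and (2.3) now give the first assertion.

To prove sharpness, take two paths whose nodes lie on levels $0,\dots,\ell$, with entries $a_{ij}=-1$ on the edges. Fix $r<\ell$. Replace the two edges between levels $r$ and $r+1$ by all four possible edges, with entries $-\frac12$. Choose the diagonal so that $\alpha_j=1/(k+1)$ on level 0, $\alpha_j=1/(m+1)$ on level $\ell$, and $\alpha_j=0$ elsewhere. Order the nodes by levels and take $\beta=0$.

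Conditions (5.4) and (5.5) hold everywhere. By (2.2), $\tau_j=\tau:=1-1/(k+r+2)$ on level $r$. Put $b=m+\ell-r$. Let $z$ vanish on levels $0,\dots,r$ and equal $\pm(m+\ell+1-s)/b$ on each level $s>r$, with one sign for each path. By (2.4),

$$z^tAz=2+2/b,\qquad z^t(A-B)z=2\tau.$$

Hence $z^tAz/z^tBz=(1-\tau b/(b+1))^{-1}$, which is the $r$-th term of (5.6). This settles (a).

For (b), take $r=0$ and change $\alpha$ to zero on level 0. Then $\tau=1$ and the quotient is $m+\ell+1$. This also settles (c) when $m\ge k$. When $k>m$, take instead $r=\ell-1$ and change $\alpha$ to zero on level $\ell$. Then $z^tAz=2$ and the quotient is $k+\ell+1$. □

For $m=0$, the examples for (a) and (b) also satisfy $\psi-\varphi\le\alpha$. Thus (5.6) with $m=0$ is the exact worst case under the hypotheses of [12, Property 2], where the bound is $(k+\ell+2)/2$. Likewise $\ell+1$ is the exact worst case under those of [12, Property 3].

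Case (c) suggests a less demanding ordering policy than those of [12]: *both conditions may fail, provided that no increasing path leads from a failure of (5.4) to a failure of (5.5).*

## 6. Lower eigenvalue analysis

When perturbations do occur, we compare Strategy no 5 directly with its competitors. No assumption on the coefficients or on the ordering is needed.

**THEOREM 3.** *Let $A$ be a positive definite Stieltjes matrix with $Ae\ge0$, and let $\beta=0$. Let $B$ be computed by Algorithm 1, and let $B'$ be another factorization (2.1), (2.2), with $\beta=0$ and perturbation $\Delta'\ge0$. Then*

$$\nu_{\min}(B^{-1}A)\ \ge\ \frac{\nu_{\min}(B'^{-1}A)}{1+2K}\tag{6.1}$$

*in each of the following cases.*

*(a) $B'$ satisfies (5.1) and (5.2) with the same $\lambda$ and some $0<t_j'\le\bar t_j$, and $K=\gamma^{2\ell}$, where $\gamma=1+1/\min(\lambda-1,m+1)$. This includes Strategy no 2 with $\tau=\theta$ and Strategy no 3 with the same $\lambda$.*

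*(b) $B'$ comes from Strategy no 4, $\lambda\ge m+\ell+1$, and $K=2(\ell+1)/(m+1)$.*

*If $m\ge\ell$ and $\lambda\ge\ell+1$, then $1+2K<16$ in both cases.*

*Proof.* It is enough to show that

$$\Delta\preceq K(A+\Delta').\tag{6.2}$$

Indeed, (2.3) and (2.5) then give $B\preceq(1+K)A+KB'$. This implies (6.1), because $e^tB'e\ge e^tAe$ gives $\nu_{\min}(B'^{-1}A)\le1$. Note that $F$ is the same for both factorizations.

(a) At nonterminal nodes we have $t_j\le\bar t_j\le\gamma$, and we put

$$w_j=\max\big(0,\ \tau_j-\tau_j',\ \theta(t_j-t'_j)\big)\in[0,\gamma).$$

Let $R_j=\delta_j'+\sum_if_{ij}w_i$. We claim that

$$\delta_j+\frac{\varphi_jw_j}{\gamma(\gamma-w_j)}\le R_j\qquad\text{for all }j,\tag{6.3}$$

where the second term is absent at terminal nodes.

Subtracting the two versions of (2.2) gives, for nonterminal $j$,

$$\delta_j+\varphi_j\frac{\tau_j-\tau_j'}{\tau_j\tau_j'}\le R_j.\tag{6.4}$$

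If (5.2) is an equality for $B$ at node $j$, subtracting its two versions gives

$$\delta_j+\varphi_j\frac{\theta(t_j-t_j')}{t_jt_j'}\le R_j.\tag{6.5}$$

There are three cases.

- *The node $j$ is terminal, or $w_j=0$.* The claim is trivial if $\delta_j=0$. Otherwise (5.2) is an equality and $t_j=\bar t_j\ge t_j'$ by (5.3), so (6.5) proves it.
- *We have $w_j=\tau_j-\tau_j'>0$.* Then $\tau_j\tau'_j\le\gamma(\gamma-w_j)$, and (6.4) proves the claim.
- *We have $w_j=\theta(t_j-t'_j)>\max(0,\tau_j-\tau_j')$.* If (5.2) were strict for $B$, then $j\in Pc(U)$ and $\theta t_j=\tau_j$. Since $\theta t_j'\ge\tau_j'$, this would give $w_j\le\tau_j-\tau_j'$, a contradiction. So (6.5) holds, and the claim follows from $t_jt_j'\le\gamma(\gamma-w_j)$.

Lemma 1(a) of the Appendix, together with (2.4), turns (6.3) into (6.2).

(b) Here $\bar t_i=1+1/(m+d_i)$ at nonterminal nodes, so step 2 gives $\delta_j\le(\psi_j-\varphi_j)_+/(m+d_j+1)$. Put $\mu_j=p'_j-\varphi_j\ge0$. Strategy no 4 ensures that $2p_j'\ge\alpha_j+\varphi_j+\psi_j$, whence $\delta_j\le2\mu_j/(m+1)$. By (2.2), Lemma 1(b) applies with $w_i=1-\tau_i'$ and $b_j=\alpha_j+\delta_j'$, and it yields (6.2).

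Finally, if $m\ge\ell$ and $\lambda\ge\ell+1$, then $K\le\exp(2)$ in both cases. □

## 7. Examples

Consider $-\nabla\cdot a\nabla u=f$ on the unit square with Dirichlet conditions. We use the five-point scheme with $h=1/N$, the lexicographic ordering, $x=e$ and $\beta=0$. The coefficient $a>0$ is constant on each mesh cell, and each edge carries the mean of its two adjacent cell values. Here $\ell=2N-4$.

Let $D_j$ be the value of $a$ northeast of node $j$ minus its value southwest of $j$. Then $|\varphi_j-\psi_j-D_j|\le\alpha_j$. Hence, with $k=m=0$, condition (5.4) holds where $D_j\le0$ and condition (5.5) holds where $D_j\ge0$.

**Problem 1: $a=1$.** Property 1(a) applies for $N\ge3$, and the maximum in (5.6) is $N(N-1)/(2N-2)$. The unperturbed factorization thus satisfies

$$\kappa(B^{-1}A)\le\frac1{2h}.$$

TABLE 1. *Condition numbers and bounds for Problem 1.*

| $h^{-1}$ | 12 | 24 | 48 | 96 | 192 |
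|---|---|---|---|---|---|
| Best bound of [12] | 11 | 23 | 47 | 95 | 191 |
| Property 1(a) | 6 | 12 | 24 | 48 | 96 |
| Value computed in [12] | 3.32 | 6.85 | 14.4 | 30.2 | 62.7 |

**Problem 2: $a=\varepsilon<1$ on $(\frac14,\frac34)^2$ and $a=1$ elsewhere.** Let $N=4q$ with $q\ge2$, and label the nodes by integer coordinates. A node with $D_j>0$ has a coordinate equal to $3q$. A node with $D_j<0$ has both coordinates less than $3q$. No increasing path leads from the first kind to the second, so every node lies in $\mathcal I\cup\mathcal J$. By Property 1(c), the unperturbed factorization satisfies

$$\kappa(B^{-1}A)\le2h^{-1}-3\qquad\text{for every }\varepsilon\in(0,1).$$

We compare this with (I)–(III), writing $u=1-\tau$ at each node.

At the nodes $(i,j)\ne(q,q)$ with $i,j\le q$, induction in (2.2) gives $u_{i,j}\le1/(\min(i,j)+1)$. The pivot at $(q,q)$ is therefore at most $1+\varepsilon+2/q$, while the diagonal entry of $A$ there is $3+\varepsilon$. The hypotheses of (II) and (III) thus fail as soon as $N>16/(1-\varepsilon)$.

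Along the upper side of the inclusion, (2.2) gives, for $q<i<3q$,

$$u_{i,3q}\ \le\ \frac{(1+\varepsilon)u_{i-1,3q}+2\varepsilon}{3+\varepsilon}\ \le\ \tfrac12u_{i-1,3q}+\tfrac23\varepsilon.$$

The node $(3q-1,3q)$ lies in $Pc(U)$. Hence the bound (I) with $x=e$ is at least $(2^{1-N/2}+\frac43\varepsilon)^{-1}$, which is exponential in $h^{-1}$ as $\varepsilon\to0$.

## Appendix

**LEMMA 1.** *Let $\gamma\ge1$, and let $w_j\in[0,\gamma)$ be given at the nonterminal nodes. Put $r_j=\varphi_jw_j/(\gamma(\gamma-w_j))$ at these nodes and $r_j=0$ at the others. Let $b\ge0$ and let $z$ be real.*

*(a) If $\delta_j\ge0$ and $\delta_j+r_j\le b_j+\sum_if_{ij}w_i$ for all $j$, then*

$$\sum_j\delta_jz_j^2\le\gamma^{2\ell}\Big(\sum_jb_jz_j^2+L(z)\Big).$$

*(b) If $\gamma=1$ and $\mu_j:=b_j+\sum_if_{ij}w_i\ge r_j$ for all $j$, then*

$$\sum_j\mu_jz_j^2\le(\ell+1)\Big(\sum_jb_jz_j^2+L(z)\Big).$$

*Proof.* Identity (4.8) with $t=1-v$ gives

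$$v\,z_j^2-\frac v{1-v}\,z_i^2\le(z_i-z_j)^2\qquad(0\le v<1).\tag{A.1}$$

(a) Multiply the $j$-th inequality by $\gamma^{-2\ell_j}z_j^2$, sum over $j$, and move the terms $r_j$ to the right. Since $\ell_i\le\ell_j-1$ when $f_{ij}>0$, the coefficient of $f_{ij}$ on the right is

$$\gamma^{-2\ell_j}w_iz_j^2-\frac{\gamma^{-2\ell_i}w_i}{\gamma(\gamma-w_i)}z_i^2\ \le\ \gamma^{1-2\ell_j}\Big(vz_j^2-\frac v{1-v}z_i^2\Big),\qquad v=w_i/\gamma.$$

By (A.1) and $\ell_j\ge1$, this is at most $(z_i-z_j)^2$. All the weights $\gamma^{-2\ell_j}$ lie in $[\gamma^{-2\ell},1]$, and the result follows.

(b) Since $d_j+1\le d_i$ when $f_{ij}>0$,

$$\mu_j=(d_j+1)\mu_j-d_j\mu_j\ \le\ (\ell+1)b_j+\sum_if_{ij}d_iw_i-d_jr_j.$$

Multiply by $z_j^2$ and sum. By (A.1) with $v=w_i$, the coefficient of $f_{ij}$ is at most $d_i(z_i-z_j)^2\le\ell(z_i-z_j)^2$. □

## REFERENCES

[1] O. AXELSSON AND V. EIJKHOUT, *Robust vectorizable preconditioners for three-dimensional elliptic difference equations with anisotropy*, in Algorithms and Applications on Vector and Parallel Computers, North-Holland, 1987, pp. 279–306.

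[2] O. AXELSSON AND H. LU, *On eigenvalue estimates for block incomplete factorization methods*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 1074–1085.

[3] R. BEAUWENS, *Upper eigenvalue bounds for pencils of matrices*, Lin. Alg. Appl., 62 (1984), pp. 87–104.

[4] ——, *Approximate factorizations with S/P consistently ordered M-factors*, BIT, 29 (1989), pp. 658–681.

[5] M. BERN, J. GILBERT, B. HENDRICKSON, N. NGUYEN AND S. TOLEDO, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 930–951.

[6] Y. BILU AND N. LINIAL, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica, 26 (2006), pp. 495–519.

[7] P. CAMION AND A. HOFFMAN, *On the nonsingularity of complex matrices*, Pacific J. Math., 17 (1966), pp. 211–214.

[8] I. GUSTAFSSON, *A class of first order factorization methods*, BIT, 18 (1978), pp. 142–156.

[9] G. HWANG, Y. PARK, Y. LEE, J. HAHN AND M. KANG, *Localized estimation of condition numbers for MILU preconditioners on a graph*, arXiv preprint, 2025.

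[10] A. KHALIL, *Raffinement de la borne spectrale d'un faisceau de matrices*, RAIRO Modél. Math. Anal. Numér., 32 (1998), pp. 101–105.

[11] M. MAGOLU AND Y. NOTAY, *On the conditioning analysis of block approximate factorization methods*, Lin. Alg. Appl., 154–156 (1991), pp. 583–599.

[12] Y. NOTAY, *Upper eigenvalue bounds and related modified incomplete factorization strategies*, in Iterative Methods in Linear Algebra, R. Beauwens and P. de Groen, eds., North-Holland, 1992.

[13] ——, *Conditioning of Stieltjes matrices by S/P consistently ordered approximate factorizations*, Appl. Numer. Math., 10 (1992), pp. 381–396.
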